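# Removing Coherence from CP and Block-Term Factor Models for Dynamic Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CP factor model for tensor time series, the loading vectors are unique but not orthogonal, and composite PCA works because their coherence multiplies across the modes. We ask whether this gain can be collected repeatedly, before any loading vector is known. It can. We identify a coherence measure that is below one for every linearly independent system, is unchanged by passing to the dual basis, and is submultiplicative across modes. Whitening one mode, as in the flip-flop algorithm, then replaces its coherence by at most the product of the others. The loadings thus become orthogonal doubly exponentially fast, from any initial coherence and at a dimension-free rate. The bound is attained, holds for every direct sum of tensors, and is stable under noise for summands of bounded size. We apply it to a factor model with an unknown, possibly diverging number of small Tucker terms, which includes the CP model and the fixed-rank Tucker model. A polynomial-time estimator finds the terms and attains the one-factor rate for whole loading matrices in spectral norm. It requires bounded condition numbers, but no incoherence, eigengap, uncorrelated factors or balance between factor strengths.

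## 1 Introduction

Trade flows, traffic counts and imaging sequences are recorded as tensor time series, and factor models are the usual way to reduce their dimension. One line of work gives the signal a Tucker structure (Wang et al., 2019; Chen et al., 2022). Another gives it a CP structure (Han et al., 2024; Chang et al., 2023):
$$
\mathcal X_t=\sum_{i=1}^r w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t,\qquad t=1,\dots,T. \tag{1}
$$
Following Han et al. (2024), we call (1) TFM-cp. Its unit loading vectors $a_{ik}\in\mathbb R^{d_k}$ need not be orthogonal, and this is the main obstacle to estimating them.

Han et al. (2024) observe that the coherence $\delta$ of the vectors $a_{i1}\otimes\cdots\otimes a_{iK}$ is at most the product of the coherences of the modes. Their composite PCA (cPCA) has a bias controlled by $\delta$. Their iterative simultaneous orthogonalization (ISO) removes this bias by projecting on estimated dual bases. The guarantee for the combined estimator, HOPE, requires $\delta\lesssim r^{-3/2}$, uncorrelated factors and separated factor strengths.

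Later work relaxes some of these requirements. Chen et al. (2026) add randomized projections but keep near-orthogonality. Chang et al. (2026) allow linearly independent loadings and correlated factors. They take $r$ fixed and start from a nonsymmetric eigenproblem with distinct eigenvalues. For a single noisy tensor, see Han and Zhang (2023) and Tang et al. (2025).

In this paper, we ask whether the multiplication of coherences can be *iterated*. A linear change of coordinates in one mode preserves (1) and changes the coherence. Can the data supply changes of coordinates that drive the coherence to zero, although the loading vectors are unknown?

We show that whitening the modes in turn does this. Whitening combines the two ideas behind HOPE at the level of Gram matrices: it multiplies the Gram matrices of the other modes entrywise, and then passes to the dual basis. The measure $\delta$ cannot track this process, since it may exceed one and is not preserved by duality. For a different measure $\beta\in[0,1)$, we prove that every step satisfies
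$$
\beta_k^{\rm new}\le\prod_{\ell\ne k}\beta_\ell .
$$
There is no constant factor and no smallness condition. The terms need not have rank one either: the inequality holds for any direct sum of tensors.

This leads to an estimator for a family of models running from CP to Tucker, which finds the number and the sizes of the terms from the data. In TFM-cp with a signal-to-noise ratio of order one, its sample size condition is $T\gtrsim r$, against $T\gtrsim r^4$ for HOPE.

The whitening iteration itself is classical. It is the flip-flop algorithm for separable covariances (Dutilleul, 1999; Hoff, 2011), also called tensor scaling (Verstraete et al., 2003). General bounds on its number of steps are polynomial in the dimensions and the inverse accuracy (Bürgisser et al., 2018), and linear convergence is known for suitable random inputs (Franks et al., 2021). For linearly independent rank-one terms, the theorem of Kempf and Ness (1979) implies that its fixed points are orthogonally decomposable. To our knowledge, the global superlinear rate and its validity for arbitrary direct sums are new. A product recursion for the errors of ISO-type iterations was known near the solution (Han and Zhang, 2023; Singh and Solomonik, 2023).

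Section 2 describes the model and Section 3 the estimator. Section 4 states the theorems, Section 5 works out an example, and Section 6 discusses limitations. Proofs are in the appendix.

### 1.1 Notations and preliminaries

Throughout, $K\ge2$, $N=K+1$, $d=\prod_{k\le K}d_k$, and $d_{\min},d_{\max}$ are the extreme values of $d_k$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\times_k$ for the mode-$k$ product, and $\mathrm{mat}_\alpha$ for the unfolding whose rows are indexed by the modes in $\alpha$.

A $d\times r$ matrix $Z$ is identified with a $d_1\times\cdots\times d_K\times r$ tensor $\mathcal Z$, so its column index is mode $N$. Let $\|Z\|_{\rm U}$ be the largest of the norms $\|\mathrm{mat}_\alpha(\mathcal Z)\|$ over nonempty proper subsets $\alpha$ of $\{1,\dots,N\}$. Then $\|\mathcal Z\times_kX\|_{\rm U}\le\|X\|\,\|\mathcal Z\|_{\rm U}$.

For a matrix $X$ with $m\times m$ blocks, $\mathrm{dg}(X)$ is its block diagonal part and $\mathrm{off}(X)=X-\mathrm{dg}(X)$. We have $\|\mathrm{dg}(X)\|\le\|X\|$. Writing $X_i$ for the $i$th block column, define
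$$
X\odot Y=(X_1\otimes Y_1,\dots,X_m\otimes Y_m),\qquad (X*Y)_{ij}=X_{ij}\otimes Y_{ij}.
$$
For blocks of size one, these are the Khatri–Rao and Hadamard products. Both are submatrices of $X\otimes Y$. In particular, $*$ preserves positive definiteness and semidefiniteness. We also have
$$
\mathrm{off}(X*Y)=\mathrm{off}(X)*\mathrm{off}(Y),\qquad \|X*Y\|\le\|X\odot Y\|\le\|Y\|\max_i\|X_i\|. \tag{2}
$$
The last inequality holds because $(X\odot Y)^\top(X\odot Y)=(X^\top X)*(Y^\top Y)\preceq\|Y\|^2(X^\top X)*I$.

## 2 A tensor factor model with a block-term structure

We replace each rank-one term of (1) by a Tucker term, as in the block-term decomposition of De Lathauwer (2008):
$$
\mathcal X_t=\sum_{i=1}^m\mathcal F_{it}\times_1A_{i1}\times_2\cdots\times_KA_{iK}+\mathcal E_t. \tag{3}
$$
Each $A_{ik}\in\mathbb R^{d_k\times r_{ik}}$ has orthonormal columns. The matrix $A_k=(A_{1k},\dots,A_{mk})$ has full column rank $r_k=\sum_ir_{ik}$, but its blocks need not be mutually orthogonal. Term $i$ has $r_{iN}=\prod_{k\le K}r_{ik}$ factors, and there are $r=r_N=\sum_ir_{iN}$ factors in total.

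In vector form, (3) reads
$$
x_t=AWf_t+e_t,\qquad A=A_1\odot\cdots\odot A_K .
$$
Here $Wf_t$ stacks the entries of the $\mathcal F_{it}$, the process $f_t\in\mathbb R^r$ has unit scale, and $W$ is any invertible matrix. The smallest singular value $w$ of $W$ is the weakest factor strength. We take $r,r_1,\dots,r_K$ and an upper bound $q\ge\max_ir_{iN}$ as given. The number $m$ and the sizes $r_{ik}$ are unknown.

**Remark 1 (Special cases).** If all $r_{ik}=1$, then (3) is TFM-cp. If $m=1$, it is the Tucker factor model. For $K=2$, two CP terms that share a loading vector form one term of size $1\times2$. Shared loadings are excluded from ISO; see Remark 9 of Han et al. (2024).

The deterministic results need less structure. Suppose the indices of each mode of an $r_1\times\cdots\times r_N$ tensor $\mathcal S$ are split into $m$ blocks. We call $\mathcal S$ a *direct sum* if it vanishes outside its diagonal blocks $\mathcal S_1,\dots,\mathcal S_m$ and each $\mathrm{mat}_k(\mathcal S_i)$ has full row rank. Put $S_k=\mathrm{diag}\{\mathrm{mat}_k(\mathcal S_i),\,i\le m\}$. Since $\mathrm{mat}_k(\mathcal S)=S_k(\odot_{\ell\ne k}I_{r_\ell})^\top$,
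$$
\begin{aligned}
\mathrm{mat}_k(\mathcal S)(\odot_{\ell\ne k}X_\ell)&=S_k(*_{\ell\ne k}X_\ell),\\
\mathrm{mat}_k(\mathcal S)(\otimes_{\ell\ne k}X_\ell)\,\mathrm{mat}_k(\mathcal S)^\top&=S_k(*_{\ell\ne k}X_\ell)S_k^\top.
\end{aligned} \tag{4}
$$
Products over $\ell\ne k$ run over $\{1,\dots,N\}\setminus\{k\}$ and have $K\ge2$ factors.

In (3), $A=(A_1\otimes\cdots\otimes A_K)J$ with $J=I_{r_1}\odot\cdots\odot I_{r_K}$. The matrix $J$ has orthonormal columns, and its tensor $\mathcal J$ is a direct sum with $\|\mathcal J\|_{\rm U}\le\sqrt q$. The associated block diagonal matrices $J_k$ have singular values in $[1,\sqrt q]$.

## 3 Estimation procedures

Like cPCA, the procedure starts from the unfolded autocovariance
$$
\widehat\Sigma_h=\frac1{T-h}\sum_{t=h+1}^Tx_tx_{t-h}^\top .
$$
Let $\widehat U$ hold its top $r$ left singular vectors. Let $Q_k$ hold the top $r_k$ left singular vectors of $\mathrm{mat}_k(\widehat{\mathcal U})$, and set
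$$
\mathcal U=\widehat{\mathcal U}\times_1Q_1^\top\times_2\cdots\times_KQ_K^\top. \tag{5}
$$
Without noise, $\mathcal U$ is the direct sum $\mathcal J$ written in unknown oblique coordinates. We first make these coordinates nearly orthogonal, then separate the terms, and finally refine them.

For a positive definite block matrix $G$, define
$$
\chi(G)=\min\{x:\ D\preceq G\preceq xD\text{ for some block diagonal }D\},\qquad \beta(G)=\frac{\chi(G)-1}{\chi(G)+1}.
$$
Thus $\chi(G)$ is the condition number of $G$ after the best block scaling (Forsythe and Straus, 1955). The coherence of Han et al. (2024) corresponds to $\delta(G)=\|\mathrm{dg}(G)^{-1/2}G\,\mathrm{dg}(G)^{-1/2}-I\|$.

**Proposition 1.** *Let $G,G_1,G_2$ be positive definite matrices with $m\times m$ blocks.*

*(i) $\beta(G)<1$, and $\beta(G)\le\delta(G)\le2\beta(G)/\{1-\beta(G)\}$.*

*(ii) $\beta(G^{-1})=\beta(G)$, and $\beta(SGS^\top)\le\beta(G)$ for every block diagonal $S$ of full row rank.*

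*(iii) $\beta(G_1*G_2)\le\beta(G_1)\beta(G_2)$.*

*(iv) For the Gram matrix of two vectors, $\beta$ is the absolute cosine of their angle. Hence (iii) is an equality for $2\times2$ matrices.*

In terms of condition numbers, (iii) says that $\chi(G_1*G_2)\le(\chi_1\chi_2+1)/(\chi_1+\chi_2)$, where $\chi_j=\chi(G_j)$. We have not seen this inequality elsewhere. A related result of Johnson and Shapiro (1986) is that iterating the Hadamard product $G\mapsto G\circ G^{-1}$ takes any positive definite matrix to the identity.

> **Algorithm 1: Flip-flop whitening**
>
> *Input:* an $r_1\times\cdots\times r_N$ tensor $\mathcal U$ and a number of sweeps $M$.
>
> 1. Set $L_k=I_{r_k}$ for all $k$.
> 2. Repeat $M$ times, for $k=1,\dots,N$ in turn: compute $P=\{\mathrm{mat}_k(\mathcal U)\mathrm{mat}_k(\mathcal U)^\top\}^{-1/2}$, and set $\mathcal U\leftarrow\mathcal U\times_kP$ and $L_k\leftarrow PL_k$.
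>
> *Output:* $\mathcal U$ and $L_1,\dots,L_N$.

Algorithm 1 uses neither $m$ nor the block sizes. Its last update makes the columns of the matrix $U$ orthonormal. Once the terms are nearly orthogonal, random slices can isolate them.

> **Algorithm 2: Separation of the terms**
>
> *Input:* the whitened tensor $\mathcal U$, the bound $q$, and integers $n_1,n_2$.
>
> 1. Repeat $n_1$ times: draw $g\sim N(0,I_r)$ and let $y_k$ be a top left singular vector of $\mathrm{mat}_k(Ug)$, $k\le K$. Keep $(y_1,\dots,y_K)$ if $\|U^\top(y_1\otimes\cdots\otimes y_K)\|^2\ge1-1/(20q)$.
> 2. For each kept tuple and each $k\le K$, fix a mode $\ell\le K$ other than $k$. Collect the left singular vectors of $\mathrm{mat}_k(\mathcal U\times_\ell y_\ell^\top)$ whose squared singular values exceed $1/2$. These $K$ bases form a candidate term.
> 3. Discard a candidate if its mode-1 basis $V$ satisfies $\|V^\top V'\|>1/2$ for the mode-1 basis $V'$ of a candidate already retained. Denote the retained bases by $V_{ik}$. Let $V_{iN}$ be an orthonormal basis of the range of $U^\top(V_{i1}\otimes\cdots\otimes V_{iK})$.
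> 4. Repeat $n_2$ times, simultaneously for all $i$ and $k\le N$: replace $V_{ik}$ by the same number of top left singular vectors of $\mathrm{mat}_k(\mathcal U)(\otimes_{\ell\ne k}V_{i\ell})$.
>
> *Output:* $V_k=(V_{1k},V_{2k},\dots)$ for $k\le K$.

The initial loading estimates are $\widehat A_k=Q_kL_k^{-1}V_k$, with the block sizes just found. For the refinement, let $J_k^+=J_k^\top(J_kJ_k^\top)^{-1}$ and $B_N=I_r$. Given matrices $B_1,\dots,B_K$ and a $d\times r$ matrix $Y$, define
$$
\mathcal P_k(Y;B)=\mathrm{mat}_k(\mathcal Y)(\odot_{\ell\ne k}B_\ell)J_k^+\in\mathbb R^{d_k\times r_k}.
$$
Its $i$th block is the normalized partial trace, over the modes other than $k$, of $(B_{i1}^\top\otimes\cdots\otimes I_{d_k}\otimes\cdots\otimes B_{iK}^\top)Y_i$. For rank-one terms, this is the projection used in ISO.

> **Algorithm 3: Block ISO**
>
> *Input:* $\widehat\Sigma_h$, initial estimates $\widehat A_k$, and an integer $n_3$. Repeat $n_3$ times:
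>
> 1. Compute $\widehat B_k=\widehat A_k(\widehat A_k^\top\widehat A_k)^{-1}$ and $\widehat B=\widehat B_1\odot\cdots\odot\widehat B_K$.
> 2. Compute $Y=\widehat\Sigma_h\widehat B(\widehat B^\top\widehat\Sigma_h\widehat B)^{-1}$.
> 3. For all $k\le K$, set $\widehat A_k\leftarrow\mathcal P_k(Y;\widehat B)$ and orthonormalize each block.
>
> *Output:* $\widehat A_1,\dots,\widehat A_K$.

**Remark 2 (Origins of the steps).** Random slicing is due to Anandkumar et al. (2014) and is suggested for TFM-cp in Remark 12 of Han et al. (2024). We analyze it by conditioning on one large Gaussian coordinate, as Ma et al. (2016) and Schramm and Steurer (2017) do. Step 4 of Algorithm 2 is higher order orthogonal iteration (De Lathauwer et al., 2000). Step 2 of Algorithm 3 uses lagged factor estimates as instruments, in the manner of the double projection of Chang et al. (2026).

## 4 Theoretical Properties

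In the first two theorems, $A_1,\dots,A_N$ are arbitrary invertible matrices. We write $G_k=(L_kA_k)^\top L_kA_k$ for the Gram matrix of the mode-$k$ loadings in the current coordinates of Algorithm 1.

**Theorem 1.** *Let $\mathcal U=\mathcal S\times_1A_1\times_2\cdots\times_NA_N$, where $\mathcal S$ is any direct sum. Every update of mode $k$ in Algorithm 1 satisfies*
$$
\beta(G_k^{\rm new})\le\prod_{\ell\ne k}\beta(G_\ell). \tag{6}
$$
*If $\chi_0=\max_k\chi(A_k^\top A_k)$, then after $M$ sweeps*
$$
\max_k\beta(G_k)\le\Big(\frac{\chi_0-1}{\chi_0+1}\Big)^{K^M}\le\exp(-2K^M/\chi_0).
$$
*For a sum of two rank-one terms, (6) is an equality at every step.*

Coherence $\epsilon$ is therefore reached in $O(\log\chi_0+\log\log(1/\epsilon))$ sweeps, whatever the number and the sizes of the terms. This order is exact. In the equality case, with all initial coherences equal to $b$, each coherence is at least $b^{K^{NM}}$ after $M$ sweeps.

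**Remark 3 (No fixed point is needed).** Suppose all the matrices $\mathrm{mat}_k(\mathcal U)\mathrm{mat}_k(\mathcal U)^\top$ are multiples of the identity. Then (6) forces the terms to be orthogonal, and term $i$ carries the fraction $r_{ik}/r_k$ of $\|\mathcal U\|_{\rm F}^2$ for every $k$. If these fractions depend on $k$, the iteration has no fixed point, even up to scalars. Theorem 1 shows that the terms become orthogonal nonetheless.

**Remark 4 (Classical whitening).** If one mode is already orthogonal, then (6) shows that a single update makes any other mode orthogonal. This is ordinary whitening, which is available at the population level when the factors are uncorrelated. Theorem 1 needs no such mode.

**Theorem 2.** *Let $\mathcal U=(\mathcal S+\mathcal Z)\times_1A_1\times_2\cdots\times_NA_N$, where $\mathcal S$ is a direct sum with all block dimensions at most $q$. Suppose the eigenvalues of all $A_k^\top A_k$ and $S_kS_k^\top$ lie in $[1/\kappa,\kappa]$. There is a constant $C_K$, depending only on $K$, for which the following holds with $\Theta=(2q\kappa)^{C_KM}$. If $\Theta\|\mathcal Z\|_{\rm U}\le1$, then after $M\ge1$ sweeps*
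$$
\Theta^{-1}I\preceq G_k\preceq\Theta I,\qquad \beta(G_k)\le\exp(-2K^M/\kappa^2)+\Theta\|\mathcal Z\|_{\rm U}
$$
*for all $k$. If $q=1$, one may take $\Theta=(2^M\kappa)^{C_K}$.*

The tolerated noise does not depend on the number of terms. For CP tensors and $M=O(\log\kappa)$, it is inverse polynomial in $\kappa$.

We now return to model (3). All statements are conditional on the factors, and $1\le h\le T/4$.

**Assumption 1.** Given the factors, the $e_t$ are independent centered Gaussian vectors with $\mathrm{Cov}(e_t)\preceq\sigma^2I_d$.

**Assumption 2.** With $\Gamma=(T-h)^{-1}\sum_{t>h}f_tf_{t-h}^\top$, we have $\|\Gamma^{-1}\|\le\kappa$ and $\|T^{-1}\sum_tf_tf_t^\top\|\le\kappa$.

**Assumption 3.** The eigenvalues of $A_k^\top A_k$ lie in $[1/\kappa,\kappa]$ for $k\le K$, and $r_{iN}\le q$ for all $i$.

Assumption 1 is that of Han et al. (2024). It allows unknown dependence within $e_t$. Assumption 2 allows correlated and nonstationary factors, equal strengths, and autocorrelations of either sign. Consider, for example, a stationary Gaussian $f_t$ whose spectral density and inverse lag-$h$ autocovariance are bounded. Standard concentration bounds then give Assumption 2 with high probability once $T/r$ is large. Assumption 3 allows the coherences $\delta(A_k^\top A_k)$ to be any constant.

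Define
$$
\eta=\frac\sigma w\sqrt{\frac dT}+\frac{\sigma^2}{w^2}\sqrt{\frac{rd}T},\qquad R^{\rm(ideal)}=\Big(\frac\sigma w+\frac{\sigma^2}{w^2}\Big)\sqrt{\frac{d_{\max}}T}.
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold. There are an integer $M$ and constants $c,C>0$, depending only on $K,q,\kappa$, with the following property. Assume $\eta\le c$. Starting from (5), run Algorithms 1–3 with $M$ sweeps and*
$$
n_1\ge Cr^2d_{\max},\qquad n_2\ge C\log(2r),\qquad n_3\ge\log_2(1/R^{\rm(ideal)}).
$$
*With probability at least $1-2e^{-d_{\max}}$, the procedure returns exactly $m$ terms. After relabeling, they have the correct sizes $r_{ik}$, and*
$$
\max_{k\le K}\ \min_O\|\widehat A_kO-A_k\|\le C\,R^{\rm(ideal)}, \tag{7}
$$
*where $O$ ranges over block diagonal orthogonal matrices.*

In TFM-cp, $O$ is a matrix of signs. When $w\ge\sigma$, the order of (7) cannot be improved. Even with one factor and everything else known, estimating a loading vector is a Gaussian location problem on the sphere with noise level of order $\sigma/(w\sqrt T)$.

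**Remark 5 (Comparison with HOPE).** Theorem 2 of Han et al. (2024) gives the rate $R^{\rm(ideal)}$ for each loading vector. The bound (7) gives it for the whole matrix. Their condition includes $\sqrt r\,\psi_0<1$, where the cPCA error bound $\psi_0$ has the smallest eigengap in its denominator. For strengths of the same order, the conditions compare as follows.

| | HOPE | Theorem 3 |
|---|---|---|
| Loadings | $\delta\lesssim r^{-3/2}$ | bounded condition number |
| Factors | uncorrelated, separated strengths, $T\gtrsim r^4$ | Assumption 2 |
| Noise | $T\gtrsim r^3d\,(\sigma^2/w^2+\sigma^4/w^4)$ | $T\gtrsim d\,(\sigma^2/w^2+r\sigma^4/w^4)$ |
| Terms | rank one | unknown bounded sizes |

If the signal-to-noise ratio $rw^2/(\sigma^2d)$ is of order one, our noise condition becomes $T\gtrsim r$, since $r^2\lesssim d$. Han et al. suggest that shrinkage may remove the factor $\sqrt r$ from their condition. It would then still require $\delta\lesssim1/r$ and $T\gtrsim r^3$. Their conditions also involve the ratio of the largest to the smallest strength, whereas Theorem 3 does not involve $\|W\|$.

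## 5 A Numerical Illustration

With two factors, the noiseless algorithm can be followed exactly. Take $K=2$ and cosine $0.99$ in all three modes, so that $\delta=0.98$. By the equality case of Theorem 1, the successive updates produce the cosines $0.99^2,\,0.99^3,\,0.99^5,\,0.99^8,\dots$, with Fibonacci exponents.

| Sweeps | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Largest cosine | 0.990 | 0.980 | 0.923 | 0.711 | 0.235 | 0.002 | $5\times10^{-12}$ |

These values come from the formula. We have not run simulations or analyzed data.

## 6 Discussion

The multiplication of coherences behind cPCA can be repeated until the coherence disappears, and this requires no knowledge of the loadings. For well-conditioned loadings, incoherence is therefore unnecessary in TFM-cp, even when $r$ is as large as the dimensions. The same mechanism lets the data choose among CP, Tucker and intermediate structures.

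Theorem 1 covers all direct sums, but the noisy results are narrower. Theorem 2 needs bounded blocks. Theorem 3 also needs each term to have a full set of Tucker factors, so for $K\ge3$ it does not cover CP terms that share only one loading vector. The number of sweeps is chosen from upper bounds on $\kappa$ and $q$. We have not optimized the dependence on $\kappa$, and we do not claim that $\eta\le c$ is the weakest possible signal condition.

## Appendix A: Proofs

### A.1 Proofs of main theorems

**Proof of Proposition 1.** (i) Taking $D=\lambda_{\min}(G)I$ shows that $\chi=\chi(G)$ is finite, and the minimum is attained by compactness. If $D\preceq G\preceq\chi D$, then also $D\preceq\mathrm{dg}(G)\preceq\chi D$. Hence
$$
\chi^{-1}\mathrm{dg}(G)\preceq G\preceq\chi\,\mathrm{dg}(G), \tag{8}
$$
which gives $\delta\le\chi-1=2\beta/(1-\beta)$. The bound $\beta\le\delta$ is trivial if $\delta\ge1$. Otherwise it follows by taking $D=(1-\delta)\mathrm{dg}(G)$.

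(ii) Invert the inequalities $D\preceq G\preceq\chi D$, or multiply them by $S$ and $S^\top$.

(iii) We measure the error relative to $G$ instead of $D$. Rescaling $D$ by $1+b$ shows that, for $b<1$, we have $\beta(G)\le b$ if and only if
$$
-bG\preceq G-D\preceq bG\quad\text{for some block diagonal }D. \tag{9}
$$
Let $b_j=\beta(G_j)$, and take $E_j=G_j-D_j$ as in (9). Then $\|G_j^{-1/2}E_jG_j^{-1/2}\|\le b_j$. The spectral norm is multiplicative under Kronecker products, so
$$
-b_1b_2\,G_1\otimes G_2\preceq E_1\otimes E_2\preceq b_1b_2\,G_1\otimes G_2 .
$$
Passing to a principal submatrix replaces $\otimes$ by $*$. The matrices $E_1*E_2$ and $G_1*G_2$ have the same off-diagonal blocks. Hence (9) holds for $G_1*G_2$ with $b=b_1b_2$.

(iv) Normalize the two vectors, and let $\rho$ be their inner product. By (i), $\beta\le|\rho|$. A diagonal quadratic form takes the same value at $(1,1)$ and $(1,-1)$, whereas $G$ takes the values $2\pm2\rho$. So $\chi\ge(1+|\rho|)/(1-|\rho|)$. ∎

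**Proof of Theorem 1.** With $F_k=L_kA_k$, the current tensor is $\mathcal S\times_1F_1\times_2\cdots\times_NF_N$. By (4), $\mathrm{mat}_k(\mathcal U)\mathrm{mat}_k(\mathcal U)^\top=F_kH_kF_k^\top$, where
$$
H_k=S_k(*_{\ell\ne k}G_\ell)S_k^\top\succ0. \tag{10}
$$
Since $F_k$ is invertible,
$$
G_k^{\rm new}=F_k^\top(F_kH_kF_k^\top)^{-1}F_k=H_k^{-1}.
$$
Parts (ii) and (iii) of Proposition 1 now give (6). If all coherences are at most $b$ before a sweep, they are at most $b^K$ after it. The last bound follows from $(x-1)/(x+1)\le e^{-2/x}$. For two rank-one terms, $S_k$ is diagonal and invertible, so part (iv) gives equality in (6). ∎

**Proof of Theorem 2.** Put
$$
\theta=4\kappa^{N+1},\qquad\Lambda=2\kappa^3(q\theta^2)^{NM},\qquad\zeta=\sqrt\kappa\,\Lambda^K\|\mathcal Z\|_{\rm U}.
$$
For $C_K$ large enough, the hypothesis gives $\zeta\le1/(10NM)$. We prove by induction on the number $n\le NM$ of updates that, for all $k$,
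$$
\Lambda^{-1}I\preceq G_k\preceq\Lambda I,\qquad\chi(G_k)\le\kappa^2e^{6\zeta n}\le2\kappa^2. \tag{11}
$$
Both bounds hold at $n=0$.

*Step 1: one noisy update.* As in Theorem 1, $G_k^{\rm new}=\widetilde H_k^{-1}$, where
$$
\widetilde H_k=\mathrm{mat}_k(\mathcal S+\mathcal Z)\,G_{-k}\,\mathrm{mat}_k(\mathcal S+\mathcal Z)^\top,\qquad G_{-k}=\otimes_{\ell\ne k}G_\ell .
$$
By (11), $\|G_{-k}^{1/2}\mathrm{mat}_k(\mathcal Z)^\top x\|\le\zeta\|G_{-k}^{1/2}\mathrm{mat}_k(\mathcal S)^\top x\|$ for all $x$. With $H_k$ as in (10), it follows that
$$
e^{-3\zeta}H_k\preceq\widetilde H_k\preceq e^{3\zeta}H_k. \tag{12}
$$
Proposition 1 gives $\chi(H_k)\le\min_{\ell\ne k}\chi(G_\ell)$, so the second bound in (11) persists. Since $\beta=\tanh(\frac12\log\chi)$, we also get
$$
\beta(G_k^{\rm new})\le\prod_{\ell\ne k}\beta(G_\ell)+3\zeta. \tag{13}
$$

*Step 2: the diagonal blocks.* Fix $i$, and let $D_k$ and $H_{k,ii}$ be the $i$th diagonal blocks of the current $G_k$ and $H_k$. The matrix $\rho_k=D_k^{1/2}H_{k,ii}D_k^{1/2}$ is the mode-$k$ Gram matrix of $\mathcal S_i\times_1D_1^{1/2}\times_2\cdots\times_ND_N^{1/2}$. All the $\rho_k$ therefore have the same trace.

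By (8), (11) and (12),
$$
\theta^{-1}H_{k,ii}^{-1}\preceq D_k^{\rm new}\preceq\theta H_{k,ii}^{-1}. \tag{14}
$$
So the eigenvalues of $\rho_k$ lie in $[1/\theta,\theta]$ just after an update of mode $k$. This also holds at the start. The common trace is thus always at most $q\theta$, which gives $D_k\preceq q\theta H_{k,ii}^{-1}$. By (14), $D_k^{\rm new}\succeq D_k/(q\theta^2)$.

Consequently, an update divides the smallest eigenvalue of every other $\rho_\ell$ by at most $q\theta^2$. At most $K$ other updates precede the next update of mode $k$, so $\rho_k\succeq\theta^{-1}(q\theta^2)^{-K}I$ just before it. By (14), $D_k^{\rm new}\preceq(q\theta^2)^ND_k$.

Each mode is updated at most $M$ times. The eigenvalues of $D_k$ therefore stay within a factor $\kappa(q\theta^2)^{NM}$ of one. With (8), this gives the first bound in (11) and completes the induction.

*Step 3: accumulation.* A product of numbers in $[0,1]$ is 1-Lipschitz in each factor. By (13) and induction, the coherence produced by update $n$ exceeds its noiseless bound by at most $3\zeta2^{n-1}$. Since $\chi_0\le\kappa^2$ and $n\le NM$, the assertion follows.

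*Step 4: the case $q=1$.* We repeat the induction with $\Lambda=8\kappa^3\theta^4$. All the $\rho_k$ now equal one number, say $\pi_n\in[1/\theta,\theta]$ after update $n$. That update multiplies $D_k$ by $\pi_n/\pi_{n-1}$.

Let $v(G)=G_{ii}(G^{-1})_{ii}$. This quantity is invariant under inversion and diagonal scaling. With $u_i$ the $i$th coordinate vector, $G\succeq u_iu_i^\top/(G^{-1})_{ii}$. Hence $G*G'\succeq u_iu_i^\top G'_{ii}/(G^{-1})_{ii}$, and so $v(G*G')\le v(G)$.

Let $G$ be the Gram matrix produced by update $n\ge1$. It is a factor of the matrix $H$ in (10) for update $n+1$. By (12),
$$
\pi_{n+1}\le e^{3\zeta}v(H)\le e^{3\zeta}v(G)\le e^{6\zeta}\pi_n .
$$
The total variation of $\log\pi_n$ is thus at most $4\log\theta+12\zeta NM$. So $D_k$ stays within a factor $4\kappa\theta^4$ of one, and (8) gives (11). Step 3 is unchanged. ∎

**Proof of Theorem 3.** Write $\omega=R^{\rm(ideal)}\le\eta$. Constants $C$ depend only on $K,q,\kappa$, and not on $M$. A matrix is called well conditioned if its singular values lie in $[1/C,C]$. This holds for $A$, because $A^\top A$ is a principal submatrix of $\otimes_kA_k^\top A_k$. Let $B_k=A_k(A_k^\top A_k)^{-1}$ and $B=B_1\odot\cdots\odot B_K$, so that $B^\top A=I$.

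Let $\Xi_1,\Xi_2,\Xi_3$ be the averages over $t>h$ of $e_tf_{t-h}^\top$, $e_{t-h}f_t^\top$ and $e_te_{t-h}^\top$, respectively. Put
$$
\Omega=W\Gamma W^\top,\quad Z_1=\Xi_1\Gamma^{-1}W^{-1},\quad Z_2=\Xi_2\Gamma^{-\top}W^{-1},\quad\Psi=\Xi_3-\Xi_1\Gamma^{-1}\Xi_2^\top .
$$
Expanding the product verifies that
$$
\widehat\Sigma_h=(A+Z_1)\,\Omega\,(A+Z_2)^\top+\Psi,\qquad\|\Omega^{-1}\|\le\kappa/w^2. \tag{15}
$$
We work on the event of Lemma 3.

*Step 1: the input of Algorithm 1.* By (15) and Lemma 3, the $r$th singular value of $\widehat\Sigma_h$ is at least $w^2/C$. Hence $\widehat U=\widehat\Sigma_hR$ for some $R$ with $\|R\|\le C/w^2$. So $\widehat U=(A+Z_1)R_0+\Psi R$ for an $r\times r$ matrix $R_0$, and $\|\Psi R\|_{\rm U}\le C\eta$. Since $\widehat U$ has orthonormal columns, $R_0$ is well conditioned. Therefore
$$
\widehat U=(A+Z_0)R_0,\qquad\|Z_0\|_{\rm U}\le C\eta .
$$
The mode-$k$ unfolding of $AR_0$ has the same range as $A_k$, and its $r_k$th singular value is at least $1/C$. Wedin's theorem gives $\|(I-Q_kQ_k^\top)A_k\|\le C\eta$.

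Set $\bar A_k=Q_k^\top A_k$ for $k\le K$ and $\bar A_N=R_0^\top$. These matrices are well conditioned. The tensor (5) equals $(\mathcal J+\mathcal Z)\times_1\bar A_1\times_2\cdots\times_N\bar A_N$ with $\|\mathcal Z\|_{\rm U}\le C\eta$.

*Step 2: whitening.* Theorem 2 applies with a constant $\kappa'$ in place of $\kappa$, once $\eta$ is small relative to $1/\Theta$. It gives
$$
\beta(G_k)\le\beta_*:=\exp(-2K^M/\kappa'^2)+C\Theta\eta .
$$
The quantity $\Theta$ is only exponential in $M$. By choosing first $M$ and then $c$, we can make $\Theta^{1+N/2}\beta_*$ smaller than any prescribed constant. We do so for all the smallness requirements below.

Let $D_k=\mathrm{dg}(G_k)$. Polar decomposition and Proposition 1(i) give orthogonal matrices $O_k$ such that
$$
L_k\bar A_k=O_k(I+\Delta_k)D_k^{1/2},\qquad\|\Delta_k\|\le3\beta_*. \tag{16}
$$
Rotate each mode of the output by $O_k^\top$. The result is within $C\Theta^{N/2}\beta_*$, in $\|\cdot\|_{\rm U}$, of $\mathcal J\times_1D_1^{1/2}\times_2\cdots\times_ND_N^{1/2}$.

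As a matrix, this last tensor is $JR_1$ for a block diagonal $R_1$. Both $J$ and the output have orthonormal columns, so $R_1$ is within $C\Theta^{N/2}\beta_*$ of an orthogonal matrix. After one more rotation of mode $N$, the output therefore has the form
$$
J+Z',\qquad\|Z'\|_{\rm U}\le\epsilon:=C\Theta^{N/2}\beta_* .
$$

*Step 3: separation.* Algorithm 2 is equivariant in distribution under rotations of the modes, so Lemma 1 applies. Its failure probability is at most $me^{-2d_{\max}}\le e^{-d_{\max}}$. On its event, the number and the sizes of the terms are correct, and
$$
\|\mathrm{off}(O_k^\top V_k)\|\le\nu:=8\epsilon+2^{-n_2}\sqrt r .
$$
Hence $O_k^\top V_k=(I+\Delta'_k)D'_k$, where $D'_k$ is block diagonal and invertible and $\|\Delta'_k\|\le2\nu$. By (16), the initial estimate is
$$
\widehat A_k=Q_kQ_k^\top A_k\,D_k^{-1/2}(I+\Delta_k)^{-1}(I+\Delta'_k)D'_k .
$$
Define $s=\max_k\min_D\|\widehat A_kD-A_k\|$, with $D$ block diagonal. Taking $D=D_k'^{-1}D_k^{1/2}$ shows that initially $s\le C(\eta+\Theta\nu)$. Our choices of $M$, $c$ and $n_2$ make this smaller than any prescribed constant.

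*Step 4: refinement.* Suppose $\widehat A_k$ is replaced by $\widehat A_kD_k$, with $D_k=\mathrm{diag}(D_{1k},\dots,D_{mk})$ invertible. Then $Y_i$ becomes $Y_i(\otimes_kD_{ik})$. The partial trace is invariant under conjugation in the traced modes, so the update of $\widehat A_k$ is also multiplied by $D_k$. We may therefore assume $\|\widehat A_k-A_k\|\le s$. For small $s$, this gives $\|\widehat B_k-B_k\|\le Cs$ and $\|\widehat B-B\|\le Cs$.

Put $P_1=(A+Z_2)^\top\widehat B$. Lemma 3 gives $\|P_1-I\|\le C(s+\omega)$. By (15),
$$
\widehat\Sigma_h\widehat B=(A+Z)\,\Omega P_1,\qquad Z=Z_1+\Psi\widehat BP_1^{-1}\Omega^{-1}.
$$
Thus $Y=(A+Z)P_2$ with $P_2=\{\widehat B^\top(A+Z)\}^{-1}$. Let $Z^*=Z_1+\Psi B\Omega^{-1}$. Lemma 3 gives, in turn,
$$
\|Z^*\|_{\rm U}\le C\eta,\qquad\|Z-Z^*\|_{\rm U}\le C\eta(s+\omega),\qquad\|P_2-I\|\le C(s+\omega).
$$
The noise part of the update therefore satisfies
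$$
\|\mathcal P_k(ZP_2;\widehat B)\|\le\|\mathcal P_k(Z^*;B)\|+C\eta(s+\omega)\le C\omega+C\eta s .
$$

For the signal part, let $H_\ell=A_\ell^\top\widehat B_\ell$ for $\ell\le K$ and $H_N=P_2$. By (4),
$$
\mathcal P_k(AP_2;\widehat B)=A_k\,J_k(*_{\ell\ne k}H_\ell)J_k^+ .
$$
Each $H_\ell$ is within $C(s+\omega)$ of $I$. So the matrix multiplying $A_k$ has block diagonal part within $C(s+\omega)$ of $I$. By (2), its off-diagonal part has norm at most $C(s+\omega)^K$. Dividing out the block diagonal part gives
$$
s^{\rm new}\le C\{\omega+\eta s+(s+\omega)^2\}\le s/2+C\omega
$$
when $s$ and $\eta$ are small. Hence $s$ remains small, and $s\le C\omega$ after $n_3$ iterations.

Finally, the blocks of both $\widehat A_k$ and $A_k$ have orthonormal columns. The minimizing $D$ thus has singular values in $[1-s,1+s]$. Replacing it by its orthogonal polar factor proves (7). ∎

### A.2 Technical Lemmas

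We use the following bound of Tropp (2012, Theorem 1.5). For fixed $p_1\times p_2$ matrices $X_j$ and independent standard normal $g_j$,
$$
\mathbb P\Big(\Big\|\sum_jg_jX_j\Big\|\ge x\Big)\le(p_1+p_2)e^{-x^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_jX_jX_j^\top\Big\|,\Big\|\sum_jX_j^\top X_j\Big\|\Big\}. \tag{17}
$$

**Lemma 1.** *There are $\epsilon_0,c_0>0$, depending only on $K$ and $q$, with the following property. Let $U=J+Z$ have orthonormal columns, with $\|Z\|_{\rm U}\le\epsilon\le\epsilon_0$. With probability at least $1-m\exp(-c_0n_1/r^2)$, Algorithm 2 returns $m$ terms of the correct sizes and, after relabeling, $\|\mathrm{off}(V_k)\|\le8\epsilon+2^{-n_2}\sqrt r$ for all $k$.*

**Proof.** Let $\Pi_{ik}$ be the coordinate projection on block $i$ of mode $k$. Constants depend only on $K$ and $q$.

*Every kept tuple belongs to one term.* Let $p_{jk}=\|\Pi_{jk}y_k\|^2$, so that $\sum_jp_{jk}=1$. For a kept tuple and small $\epsilon$,
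$$
\sum_j\prod_{k\le K}p_{jk}=\|J^\top(\otimes_ky_k)\|^2\ge1-\tau,\qquad\tau=1/(10q).
$$
Hence $p_{i1}\ge1-\tau$ for some $i$. For $k\ge2$, we have $1-\tau\le\sum_jp_{j1}p_{jk}\le p_{ik}+\tau$. So $p_{ik}\ge1-2\tau$ for every $k$.

A direct calculation shows that the mode-$k$ Gram matrix of $\mathcal J\times_\ell y_\ell^\top$ is
$$
\sum_jp_{j\ell}\,\frac{r_{jN}}{r_{jk}r_{j\ell}}\,\Pi_{jk}.
$$
Its eigenvalue is at least $0.8$ on block $i$ and at most $0.2$ elsewhere. Replacing $\mathcal J$ by $\mathcal U$ perturbs it by at most $C\epsilon$. By the Weyl and Davis–Kahan inequalities, Step 2 finds exactly $r_{ik}$ vectors, and their span is within $C\epsilon$ of block $i$. Step 3 therefore retains exactly one candidate for each term that is represented. The basis $V_{iN}$ is also within $C\epsilon$ of block $i$.

*Every term is represented.* Fix $i$ and one coordinate $g_0$ of $g$ in block $i$. Let $t=\sqrt q+\sqrt{2\log(4r)}$, and consider three events.

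- All blocks $j\ne i$ of $g$ have norm at most $t$. By Gaussian concentration, this has probability at least $3/4$.
- For every $k\le K$, the contribution to $\mathrm{mat}_k(Zg)$ of the coordinates other than $g_0$ has norm at most $C\epsilon t$. Both variances in (17) are at most $\|Z\|_{\rm U}^2$, and $p_1+p_2\le2r^K$. So this has probability at least $3/4$.
- $1.2t\le g_0\le2t$. This has probability at least $2c_0/r^2$ and is independent of the first two events.

On their intersection, $Y^0=\mathrm{mat}_k(Jg)$ has its $i$th block of norm at least $1.2t$ and its other blocks of norm at most $t$. The matrix $Y=\mathrm{mat}_k(Ug)$ is within $C\epsilon t$ of $Y^0$, so $\|Y\|\ge1.1t$. Apply $I-\Pi_{ik}$ to the equation $YY^\top y_k=\|Y\|^2y_k$. Since $Y^0Y^{0\top}$ is block diagonal,
$$
(\|Y\|^2-t^2)\,\|(I-\Pi_{ik})y_k\|\le\|YY^\top-Y^0Y^{0\top}\|\le C\epsilon\|Y\|^2 .
$$
Hence every $y_k$ is within $C\epsilon$ of block $i$, and the tuple is kept. Each draw thus finds term $i$ with probability at least $c_0/r^2$. A union bound over $i$ gives the stated probability.

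*From blockwise to spectral accuracy.* Let
$$
\mu=\max_{i,k}\|(I-\Pi_{ik})V_{ik}\|,\qquad\nu=\max_k\|\mathrm{off}(V_k)\| .
$$
At the start of Step 4, $\nu\le\sqrt r$ and $\mu\le C_1\epsilon$, where we may take $C_1\ge4$.

The matrix $Y_i=\mathrm{mat}_k(\mathcal U)(\otimes_{\ell\ne k}V_{i\ell})$ is within $C(\mu+\epsilon)$ of $\mathrm{mat}_k(\mathcal J)(\otimes_{\ell\ne k}\Pi_{i\ell}V_{i\ell})$. The $r_{ik}$th singular value of the latter is at least $(1-\mu)^K$, so that of $Y_i$ is at least $1/2$. Hence $V_{ik}^{\rm new}=Y_iR_i$ with $\|R_i\|\le2$. By (4),
$$
V_k^{\rm new}=\big\{J_k(*_{\ell\ne k}V_\ell)+\mathrm{mat}_k(\mathcal Z)(\odot_{\ell\ne k}V_\ell)\big\}\,\mathrm{diag}(R_1,\dots,R_m).
$$
By (2), $\|\mathrm{off}(*_{\ell\ne k}V_\ell)\|\le\mu\nu$ and $\|\odot_{\ell\ne k}V_\ell\|\le1+\nu$. For a single block column, the corresponding bounds are $\mu^2$ and $1$. Therefore
$$
\mu^{\rm new}\le2\sqrt q\,\mu^2+2\epsilon,\qquad\nu^{\rm new}\le2\sqrt q\,\mu\nu+4\epsilon(1+\nu).
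$$
For small $\epsilon_0$, the bound $\mu\le C_1\epsilon$ persists and $\nu^{\rm new}\le\nu/2+4\epsilon$. Iterating proves the lemma. ∎

We say that a centered Gaussian array has *level* $s$ if its inner product with every array of unit Frobenius norm has variance at most $s^2$.

**Lemma 2.** *If a $p_1\times p_2\times p_3$ array $\mathcal G$ has level $s$, then with probability at least $1-e^{-x}$,*
$$
\sup_{\|u\|=\|v\|=\|z\|=1}\langle\mathcal G,u\otimes v\otimes z\rangle\le Cs\sqrt{p_1+p_2+p_3+x}.
$$
*The case $p_3=1$ bounds the spectral norm of a matrix.*

**Proof.** The supremum is at most twice the maximum over $1/6$-nets of the three spheres. There are at most $13^{p_1+p_2+p_3}$ triples in these nets. Apply the Gaussian tail bound to each. ∎

**Lemma 3.** *Suppose Assumptions 1–3 hold and $\eta\le1$. In the notation of the proof of Theorem 3, with probability at least $1-e^{-d_{\max}}$,*
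$$
\|Z_1\|_{\rm U}+\|Z_2\|_{\rm U}\le C\eta,\qquad\|\Psi R\|_{\rm U}\le Cw^2\eta\|R\|\quad\text{for all }R\in\mathbb R^{d\times r}, \tag{18}
$$
$$
\|B^\top Z_2\|+\|B^\top Z^*\|+\max_k\|\mathcal P_k(Z^*;B)\|\le C\omega. \tag{19}
$$
*In particular, $\|\Psi\|\le Cw^2\eta$.*

**Proof.** We apply Lemma 2 a bounded number of times, with $x=Cd_{\max}$. Note that $r\le qm\le qd_{\min}$.

*Proof of (18).* By Assumptions 1 and 2, the matrices $\Xi_1,\Xi_2$ have level $C\sigma/\sqrt T$, and $Z_1,Z_2$ have level $C\sigma/(w\sqrt T)$. Every unfolding of a $d\times r$ matrix has both dimensions at most $qd$. Hence, for $j=1,2$,
$$
\|\Xi_j\|_{\rm U}\le C\sigma\sqrt{d/T},\qquad\|Z_j\|_{\rm U}\le C\eta,\qquad\|\Xi_1\Gamma^{-1}\Xi_2^\top R\|_{\rm U}\le Cw^2\eta^2\|R\| .
$$

For $\Xi_3$, we split the times into alternating intervals of length $h$, as Han et al. (2024) do. Then $(T-h)\Xi_3$ is a sum of two products $EE'^\top$. In each, $E$ and $E'$ are independent matrices of level $\sigma$, with $d$ rows and at most $T$ columns. Lemma 2 gives $\|E'\|\le C\sigma\sqrt{d+T}$.

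Condition on $E'$. Let $O$ be an orthonormal basis of its row space, with $p\le\min(d,T)$ columns. Then $EE'^\top R=GR'$, where $G=EO$ has level $\sigma$ and $\|R'\|\le\|E'\|\|R\|$. We have $\|G\|\le C\sigma\sqrt d$, which handles the unfolding $\alpha=\{1,\dots,K\}$.

Now let $\alpha$ be a nonempty proper subset of $\{1,\dots,K\}$, and put $d_\alpha=\prod_{k\in\alpha}d_k$. Each of $d_\alpha$, $d/d_\alpha$ and $d_{\max}$ is at most $d/d_{\min}$. Therefore
$$
\begin{aligned}
\|\mathrm{mat}_\alpha(GR')\|&=\sup_{\|u\|=1}\|(u^\top\otimes I)GR'\|_{\rm F}\\
&\le\sqrt r\,\|R'\|\sup_{\|u\|=\|v\|=\|z\|=1}(u\otimes v)^\top Gz\ \le\ C\sigma\|R'\|\sqrt{d+rp}.
\end{aligned}
$$
These events do not depend on $R$, and the remaining unfoldings are transposes of those treated. Since $(d+T)p\le2dT$,
$$
\|\Xi_3R\|_{\rm U}\le C\sigma^2\big(d/T+\sqrt{rd/T}\big)\|R\|\le Cw^2\eta\|R\| .
$$

*Proof of (19).* Let $\mathcal L$ be one of the fixed linear maps $Y\mapsto B^\top Y$ or $Y\mapsto\mathcal P_k(Y;B)$. Its values have dimensions at most $qd_{\max}$. It satisfies $\|\mathcal L(Y)\|_{\rm F}\le C\|Y\|_{\rm F}$ and $\|\mathcal L(Y)\|\le C\|Y\|_{\rm U}$.

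By the first property and Lemma 2, $\|\mathcal L(Z_j)\|\le C\omega$ for $j=1,2$, and $\|B^\top\Xi_2\|\le C\sigma\sqrt{d_{\max}/T}$. The second property then gives
$$
\|\mathcal L(\Xi_1\Gamma^{-1}\Xi_2^\top B\Omega^{-1})\|\le C\eta\omega .
$$

Finally, $\|E'^\top B\|\le C\sigma\sqrt{T+d_{\max}}$. Given $E'$, the matrix $\mathcal L(EE'^\top B\Omega^{-1})/(T-h)$ is Gaussian of level $C\sigma^2\sqrt{T+d_{\max}}/(w^2T)$. Its norm is therefore at most
$$
C\frac{\sigma^2}{w^2}\Big(\sqrt{\frac{d_{\max}}T}+\frac{d_{\max}}T\Big)\le C(\omega+\omega^2)\le C\omega .
$$
Adding these bounds proves (19). ∎
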